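# Layered Copula Correlation: The Exact Statistical Price of Equitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) compared two self-equitable dependence measures, the mutual information and the copula correlation, by how hard they are to estimate. We determine how easy an equitable measure can be. Say that a measure has order $\kappa$ if it vanishes at independence and is at least a constant times the $\kappa$-th power of the Kolmogorov–Smirnov distance from independence. The copula correlation has order 1, and the mutual information has order 2. Consider $d$ variables whose copula density is $s$-Hölder, $0<s\le1$, wherever it is not large. For $1\le\kappa<2$, we prove that the best minimax rate among all self-equitable measures of order $\kappa$ is $n^{-\min\{1/2,\,\kappa s/(2s+1)\}}$. The exponent does not depend on $d$. The rate is attained by a new robust-equitable measure that satisfies the data processing inequality, with a rank estimator that adapts to $s$. Hence, for any number of variables, a self-equitable measure of order 2 can have the parametric rate when $s>1/2$, and none can when $s<1/2$.

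## 1. INTRODUCTION

A dependence measure used to explore a large data set has two jobs. It should score relationships by their strength rather than their shape, and its value should be recoverable from a sample. Reshef et al. (2011) named the first requirement equitability. Kinney and Atwal (2014) formalized it as self-equitability, derived it from the data processing inequality, and recommended the mutual information (MI).

Ding and Li (2013) added robust-equitability, which asks a measure to report the proportion of deterministic signal in independent background noise. They also took up the second requirement. Over bivariate copulas whose density is Lipschitz wherever it is not large, they showed that MI has infinite minimax risk, while the copula correlation (Ccor) can be estimated at the rate $n^{-1/4}$. Ding et al. (2017) developed this measure further for feature selection.

These results suggest a conflict between the two jobs. The classical measures built from distribution functions have the rate $n^{-1/2}$ but are not self-equitable. MI, Ccor and the Hellinger measure (Geenens and Lafaye de Micheaux, 2022) are self-equitable, but they are integral functionals of the joint density. For such functionals, the parametric rate generally requires smoothness at least $d/4$ in dimension $d$ (Birgé and Massart, 1995). Efficient estimators accordingly assume smoothness that grows with $d$ (Berrett, Samworth and Yuan, 2019).

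Recent work obtains fast rates for measures with less invariance. For directed measures related to that of Chatterjee (2021), Ansari and Wiesel (2026) prove the rate $n^{-1/3}$ in the bivariate Lipschitz case. Dette and Han (2026) obtain efficiency when conditional distributions can be estimated well enough. Entropic transport criteria have the parametric rate in every dimension (Liu, Pal and Harchaoui, 2022). None of these measures is self-equitable in all its arguments. In the negative direction, Kong (2026) shows that the data processing inequality severely restricts unbiased estimation on finite alphabets.

The rate results above fix a measure and then look for an estimator. In this paper we optimize over the measure as well. We prove a lower bound for every self-equitable measure with a given sensitivity to weak dependence. We then construct a robust-equitable measure, the layered copula correlation (Lcor), which attains the bound. Under the Lipschitz condition of Ding and Li, the answer is $n^{-1/3}$ if the measure must respond linearly to weak dependence, as Pearson's correlation does. It is $n^{-1/2}$ if a response of order $3/2$ is allowed. Both rates hold for any number of variables. To our knowledge, no earlier robust-equitable measure has been shown to have a rate on this class that is free of the dimension.

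The construction borrows several ideas. Maximizing over quantizations of the separate variables comes from Reshef et al. (2011). Randomized quantizers with an entropy cost, and their Gibbs form, come from the information bottleneck (Tishby, Pereira and Bialek, 1999). That an entropy cost yields smooth optimizers and fast rates is known in optimal transport (Mena and Niles-Weed, 2019). The estimator uses penalized model selection (Barron, Birgé and Massart, 1999). The new ingredient is a sequence of layers with increasing prices. It preserves both kinds of equitability exactly, and it forces the complicated layers to be used only on extremely small sets.

Section 2 recalls the equitability definitions and introduces the order of a measure. Section 3 defines Lcor and establishes its equitability. Section 4 states the lower bound and the matching upper bound. The proofs and a discussion end the paper.

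## 2. COPULA, EQUITABILITY AND SENSITIVITY

### 2.1 Equitability for Several Variables

Let $X_1,\dots,X_d$, $d\ge2$, be real random variables with joint law $P$. Let $\Pi$ be the product of their marginal laws, and let $c$ be the density with respect to $\Pi$ of the absolutely continuous part of $P$. We write $P(f)=\int f\,dP$.

When the marginals are continuous, we may transform them to be uniform. Then $P$ is the copula $C$, $\Pi$ is Lebesgue measure on $[0,1]^d$, and $c$ is the copula density. The copula correlation, called Ccor1 by Ding and Li (2013) when $d>2$, is
$$
\mathrm{Ccor}=\sup_A\,[P(A)-\Pi(A)]=1-\Pi(\min(c,1)).\tag{1}
$$

The first definition below is that of Kinney and Atwal (2014), applied to each variable. Here $X_{-i}$ denotes the variables other than $X_i$. The second is that of Ding and Li (2013).

**Definition 1.** A measure $D$ is *self-equitable* if replacing any $X_i$ by $f(X_i)$ leaves it unchanged whenever $X_i\leftrightarrow f(X_i)\leftrightarrow X_{-i}$ is a Markov chain. It satisfies the *data processing inequality* (DPI) if replacing $X_i$ by $X_i'$ cannot increase it whenever $X_i'\leftrightarrow X_i\leftrightarrow X_{-i}$ is a Markov chain.

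**Definition 2.** A measure $D$ is *robust-equitable* if it equals $p$ at every copula $pC_s+(1-p)\Pi$ with $C_s$ singular.

Applying DPI in both directions gives self-equitability.

### 2.2 Sensitivity to Weak Dependence

A measure can be made easy to estimate near independence by making it nearly zero there. A comparison of rates across measures must therefore fix their sensitivity. We calibrate it by the Kolmogorov–Smirnov criterion
$$
KS=\sup_x\Big|\Pr(X_1\le x_1,\dots,X_d\le x_d)-\prod_i\Pr(X_i\le x_i)\Big|.
$$

**Definition 3.** A measure $D$ has *order* $\kappa\ge1$ if it vanishes under independence and $D\ge a_0\,KS^\kappa$ for some constant $a_0>0$.

A measure of order $\kappa$ also has every larger order. Ccor has order 1, as does Rényi's maximal correlation when $d=2$. MI and the squared Hellinger distance have order 2, since each dominates a multiple of $\mathrm{Ccor}^2$. The standard self-equitable measures thus lie at the two ends of the range $1\le\kappa\le2$.

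## 3. THE LAYERED COPULA CORRELATION

### 3.1 Definition of the Measure

By (1), $1-\mathrm{Ccor}=\inf_A[\Pi(A)+P(A^c)]$. We may read this as a purchase. Any region $A$ can be bought at price 1 per unit volume, and whatever is not bought costs its probability. The best region is $\{c>1\}$, a $d$-dimensional object that is hard to learn.

A discount for regions made of few rectangles would destroy self-equitability, because a relabelling of one variable breaks up rectangles. However, the number of bits needed from each variable to recognize a region is unaffected by relabelling. We let the price depend on that number.

A *scheme* $\sigma$ with $J\ge0$ layers consists of the following.

- For each $i$, a Markov kernel $q_i(\cdot\mid x_i)$ generates labels $(Q_{i1},\dots,Q_{iJ})$, where $Q_{ij}\in\{0,1\}^j$.
- For each $j$, there is a set $S_j\subset(\{0,1\}^j)^d$.

Given a point $x$, draw the labels independently across $i$. The point is bought at the first layer $j$ with $(Q_{1j},\dots,Q_{dj})\in S_j$. Let $T_j(x)$ be the probability that it is bought at layer $j$. Put $T_{>j}=1-\sum_{l\le j}T_l$ and $T_\infty=T_{>J}$.

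Let $q_{i,\le j}(x_i)$ be the law of the first $j$ labels of variable $i$. With $H$ the Shannon entropy in natural units, set
$$
\varphi_{ij}(x_i)=\tfrac12j(j+1)\log2-H(q_{i,\le j}(x_i)),\qquad I_j=\sum_{i=1}^d\Pi(\varphi_{ij}-\varphi_{i,j-1}),
$$
where $\varphi_{i0}=0$. The chain rule for entropy gives $0\le I_j\le dj$. This number is zero for purely random labels and largest for deterministic ones.

Fix $0<\eta\le1$, and put
$$
\gamma=1+\eta,\qquad \gamma_j=1+\frac\eta2\Big(1-\frac1j\Big),\qquad \mu_j=\frac{\eta\,2^{-j}}{4d},\qquad h=\min(c,\gamma).
$$
For $0<\lambda\le1$, the price of layer $j$ and the cost of the scheme are
$$
\pi_j=\gamma_j+\lambda\sum_{l\le j}\mu_lI_l,\qquad \Lambda_\lambda(\sigma)=\sum_{j=1}^J\pi_j\Pi(T_j)+\Pi(T_\infty h).\tag{2}
$$
Since $\sum_l l2^{-l}=2$, all prices lie in $[1,\gamma]$. Summation by parts gives
$$
\sum_{l\le j}\mu_lI_l=\sum_{i=1}^d\Big[\mu_j\Pi(\varphi_{ij})+\sum_{l<j}(\mu_l-\mu_{l+1})\Pi(\varphi_{il})\Big].\tag{3}
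$$
Entropy is concave, so (3) is convex in the kernels. The same holds with any nonnegative nonincreasing weights in place of $\mu_l$.

**Definition 4.** Let $D_\lambda=1-\inf_\sigma\Lambda_\lambda(\sigma)$, the infimum being over schemes with any number of layers. For $1\le\kappa<2$, the *layered copula correlation* is
$$
\mathrm{Lcor}=\sup_{0<\lambda\le1}\lambda^{\kappa-1}D_\lambda.\tag{4}
$$

The only parameters of this measure are $\eta$ and $\kappa$.

### 3.2 Equitability of the Measure

**Proposition 1.** *Lcor is symmetric in the variables and has the following properties.*

1. *It satisfies DPI, and hence is self-equitable.*
2. *$\mathrm{Ccor}-\eta\le\mathrm{Lcor}\le\mathrm{Ccor}$ for every distribution.*
3. *If $C=pC'+(1-p)\Pi$, where the copula $C'$ is concentrated on a set of volume $v$, then $p-\gamma v\le\mathrm{Lcor}\le p$. In particular, Lcor is robust-equitable.*
4. *$\mathrm{Lcor}\ge\frac78KS^\kappa$. Thus Lcor has order $\kappa$, and it vanishes exactly under independence.*

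For the first property, suppose that $X_1'$ is generated from $X_1$ by a Markov kernel. Use primes for objects belonging to $(X_1',X_2,\dots,X_d)$. A scheme for these variables gives a scheme for the original ones, by first generating $X_1'$. The volumes $\Pi(T_j)$ are unchanged. By (3) and Jensen's inequality, the prices do not increase. The measure $h\Pi$ is dominated by both $P$ and $\gamma\Pi$. Its image under the kernel is dominated by both $P'$ and $\gamma\Pi'$, and hence by $h'\Pi'$. So the last term of (2) does not increase either, and $D_\lambda\ge D_\lambda'$.

All prices are at least 1, so every scheme costs at least $\Pi(\min(c,1))$. The scheme with no layers costs $\Pi(h)$. Therefore
$$
0\le1-\Pi(h)\le D_\lambda\le\mathrm{Ccor}.
$$
The same bounds hold for Lcor, because $\lambda=1$ is allowed in (4). The second property follows from $h\le\min(c,1)+\eta$. In the third, $\Pi(h)\le1-p+\gamma v$ and $\mathrm{Ccor}\le p$.

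For the last property, a single layer can buy any lower orthant, or its complement, at a price of at most $1+\lambda/8$. Buying such a set $A$ costs at most $1-[P(A)-\Pi(A)]+\lambda/8$ in total. Hence $D_\lambda\ge KS-\lambda/8$, and we take $\lambda=KS$ when $KS>0$.

## 4. STATISTICAL ERROR OF EQUITABLE MEASURES

For $0<s\le1$, $M>1$ and $M_1>0$, let $\mathfrak C=\mathfrak C_d(s,M,M_1)$ be the class of $d$-dimensional copulas that meet two conditions. First, a version of $c$ satisfies
$$
|\min(c(u),M)-\min(c(u'),M)|\le M_1\|u-u'\|^s\qquad\text{for all }u,u'\in[0,1]^d.\tag{5}
$$
Second, the singular part, if any, is concentrated on $\{c\ge M\}$.

Nothing is assumed about the distribution above the level $M$. For $d=2$ and $s=1$, this class contains the class of continuous densities studied by Ding and Li (2013). Throughout, we write
$$
\varepsilon_n=n^{-\min\{1/2,\ \kappa s/(2s+1)\}}.\tag{6}
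$$

### 4.1 A Lower Bound For Every Self-equitable Measure

**Theorem 1.** *Let $D$ be any self-equitable measure of order $\kappa\ge1$. There is a constant $a_*>0$ such that, for every $n$ and every estimator $\widehat D$ based on $n$ independent observations from $C$,*
$$
\sup_{C\in\mathfrak C}E|\widehat D-D(C)|\ge a_*\varepsilon_n.
$$

The theorem assumes no continuity or integral form for $D$, and it allows the marginals to be known. The proof hides a weak dependence by scrambling two of the axes. Self-equitability obliges the measure to report this dependence, although the sample cannot reveal it.

Ccor has order 1, but it is far from attaining the bound when $d$ is large. The following is a standard consequence of the method of Ingster (1987).

**Proposition 2.** *The minimax risk of estimating Ccor over $\mathfrak C$ is at least a constant times $n^{-2s/(4s+d)}$.*

Both results are proved in Section 5.1.

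### 4.2 The Optimal Estimation Of Layered Copula Correlation

We now observe $n$ independent vectors with copula $C$ and unknown continuous marginals. To remove the density from (2), define for any set $G$
$$
\Lambda_\lambda(\sigma,G)=\sum_j\pi_j\Pi(T_j)+\gamma\Pi(T_\infty1_G)+P(T_\infty1_{G^c}).\tag{7}
$$
Then $\Lambda_\lambda(\sigma,G)\ge\Lambda_\lambda(\sigma)$. Equality holds when $G$ is the union of $\{c>\gamma\}$ and a null set carrying the singular part.

The first $\lfloor n/2\rfloor$ observations define a grid. Let $R_n=\lfloor\log_2(n/\log^2n)\rfloor$. For $r\le R_n$, their sample quantiles at the multiples of $2^{-r}$ cut each axis into $2^r$ intervals. We call these the cells of level $r$.

Let $P_n$ be the empirical law of the remaining observations. Divide the same observations into disjoint groups of size $d$. From each group, form a vector whose $i$-th coordinate comes from the $i$-th member. These vectors are independent draws from $\Pi$, and we call their empirical law $\Pi_n$. Let $\widehat\Lambda_\lambda(\sigma,G)$ be (7) with $P_n,\Pi_n$ in place of $P,\Pi$, including inside the prices.

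A *candidate* consists of integers $0\le\ell\le R\le R_n$, a scheme whose kernels are constant on the cells of level $R$, and a union $G$ of products of cells of level $\ell$. We measure its complexity by the following quantities, for $0\le r\le R$.

- Let $q_i^r$ be the equally weighted average of $q_i$ over the level-$R$ cells inside each level-$r$ cell. Let $T_j^r$ be $T_j$ computed with these kernels, and let $T_j^{-1}=0$.
- Put $o_{j0}=1$. For $r\ge1$, average $\|q_{i,\le j}(t)-q_{i,\le j}(t')\|_1$ over all ordered pairs of level-$R$ cells $t,t'$ lying in a common cell of level $r-1$. Let $o_{jr}$ be the sum of these averages over $i$.
- Put $m_{jr}=P_n((T_j^r+T_j^{r-1})1_{G^c})+\Pi_n(T_j^r+T_j^{r-1})$.

With $\theta=\kappa/2$, $b_j=2^{dj}+2^{d\ell}$ and $\Gamma_{jr}=\sum_{k=0}^r(1+2^ko_{jk}^\theta)$, the penalty of the candidate is
$$
\mathrm{Pen}=\frac{2^{d\ell}}{\sqrt n}+\sum_{j=1}^J\sum_{r=0}^R\left[\Big(b_jm_{jr}^{(1-\theta)/2}+j^22^{-j}\Big)\sqrt{\frac{o_{jr}^\theta\Gamma_{jr}}n}+\frac{b_j\Gamma_{jr}}n\right].\tag{8}
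$$
Let $K_0=K_0(d,\kappa)$ be the constant in Lemma 3 below. Our estimator is
$$
\widehat{\mathrm{Lcor}}=\sup_{0<\lambda\le1}\ \sup_{\text{candidates}}\ \lambda^{\kappa-1}\big[1-\widehat\Lambda_\lambda(\sigma,G)-K_0\,\mathrm{Pen}\big]_+.\tag{9}
$$
We set it to zero if $n$ is too small for these objects to be defined. It depends only on the ranks, and it does not use $s$, $M$ or $M_1$.

**Theorem 2.** *Let $d\ge2$, $1\le\kappa<2$ and $0<\eta\le1$.*

*(a) For every copula, $E|\widehat{\mathrm{Lcor}}-\mathrm{Lcor}|\to0$. Moreover $E[\widehat{\mathrm{Lcor}}-\mathrm{Lcor}]_+\le Kn^{-1/2}$, where $K$ depends only on $d$ and $\kappa$.*

*(b) For all $0<s\le1$, $M>1+\eta$ and $M_1>0$, there is a constant $K$ such that, for every $n$,*
$$
\sup_{C\in\mathfrak C}E|\widehat{\mathrm{Lcor}}-\mathrm{Lcor}|\le K\varepsilon_n.
$$

Two facts about optimal schemes drive the proof in Section 5.2. Layer $j$ has complexity exponential in $j$, but the volume it buys is exponentially small in $j^2$. Also, the entropy cost passes the smoothness of the density on to the kernels, each of which is a function of one variable.

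For any $M>1$ we may choose $\eta<M-1$. Theorems 1 and 2 then combine to give the main result.

**Corollary 1.** *Fix $d\ge2$ and a class $\mathfrak C_d(s,M,M_1)$.*

*(a) For $1\le\kappa<2$, the best minimax rate among all self-equitable measures of order $\kappa$ is $\varepsilon_n$. Requiring DPI, robust-equitability and estimation from ranks does not change this rate.*

*(b) For order 2, the supremum of the attainable exponents is $\min\{1/2,\,2s/(2s+1)\}$. The parametric rate is attained if $s>1/2$, and it is impossible if $s<1/2$.*

For (b), recall that a measure of order $\kappa<2$ also has order 2. Take $\kappa=1+1/(2s)$ when $s>1/2$, and let $\kappa\uparrow2$ otherwise. Table 1 summarizes the Lipschitz case.

| Measure | Order | DPI | Robust-equitable | Minimax risk for $s=1$ |
|---|---|---|---|---|
| MI | 2 | yes | no | infinite (Ding and Li, 2013) |
| Ccor | 1 | yes | yes | at least $n^{-2/(d+4)}$ |
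| Lcor, $\kappa=1$ | 1 | yes | yes | $n^{-1/3}$ for every $d$ |
| Lcor, $\kappa=3/2$ | 3/2 | yes | yes | $n^{-1/2}$ for every $d$ |

*Table 1. Estimation rates over $\mathfrak C$, up to constants.*

## 5. Proofs

### 5.1 Proof of Theorem 1 and Proposition 2.

We use the method of Le Cam (1973) in the following form. Suppose that a functional differs by at least $\Delta$ between a copula $C_0$ and every copula in the support of a prior. Suppose also that the $\chi^2$ divergence of the mixture of $n$-sample laws from $C_0^{\otimes n}$ is at most 1. Then their total variation distance is at most $1/2$, and the minimax risk is at least $\Delta/4$.

Divide $[0,1]$ into $m$ equal intervals. For $\alpha\in\{-1,1\}^m$, let $f_\alpha(u)=\alpha_t\sin(2\pi mu)$ on the $t$-th interval. With $b=\min(1/2,M_1/9)$ and $\delta=bm^{-s}$, consider the copula densities
$$
c_{\alpha\beta}(u)=1+\delta f_\alpha(u_1)f_\beta(u_2).
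$$
They satisfy $|c_{\alpha\beta}(u)-c_{\alpha\beta}(u')|\le9\delta\min(1,m\|u-u'\|)$, so they belong to $\mathfrak C$.

Let $U$ have density $c_{\alpha\beta}$. The conditional law of $U_{-1}$ given $U_1$ depends only on $f_\alpha(U_1)$, and likewise for $U_2$. Self-equitability therefore lets us replace $U_1$ by $f_\alpha(U_1)$ and then $U_2$ by $f_\beta(U_2)$. Each new variable is nonpositive with probability $1/2$. Both are nonpositive with probability $1/4+\delta/\pi^2$. Thus
$$
D(c_{\alpha\beta})\ge a_0(\delta/\pi^2)^\kappa,\qquad D(\Pi)=0.\tag{10}
$$

Give $(\alpha,\beta)$ the uniform prior. Let $Z,Z'$ be independent sums of $m$ random signs. The divergence of the mixture from $\Pi^{\otimes n}$ satisfies
$$
1+\chi^2=E\Big(1+\frac{\delta^2ZZ'}{4m^2}\Big)^n\le E\exp\Big(\frac{n^2\delta^4Z^2}{32m^3}\Big)\le\Big(1-\frac{n^2\delta^4}{16m^2}\Big)^{-1/2}.
$$
Here we used $Ee^{tZ}\le e^{mt^2/2}$ and its consequence $Ee^{xZ^2/(2m)}\le(1-x)^{-1/2}$ for $0\le x<1$. For $m=\lceil n^{1/(2s+1)}\rceil$ we have $n\delta^2\le m$, so $\chi^2\le1$. By (10), the risk is at least a constant times $n^{-\kappa s/(2s+1)}$.

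Next consider $c_t=1+tb\sin(2\pi u_1)\sin(2\pi u_2)$ for $0\le t\le1$. By (10) with $m=1$, we have $D(c_1)>0=D(c_0)$. Divide $[0,1]$ into $N=\lceil\sqrt n\rceil$ equal steps. Across one of them, $D$ changes by at least $D(c_1)/N$. The one-observation $\chi^2$ divergence across a step is at most $1/(8n)$, so the $n$-sample divergence is at most $e^{1/8}-1$. This gives a lower bound of order $n^{-1/2}$ and proves Theorem 1.

For Proposition 2, take $c=1\pm\delta\prod_{i=1}^d\sin(2\pi mu_i)$, with an independent random sign on each of the $m^d$ grid cubes. These densities belong to $\mathfrak C$ when $\delta=bm^{-s}$ and $b\le1/2$ is small enough. They have $\mathrm{Ccor}=\delta(2/\pi)^d/2$. The same second moment calculation gives $1+\chi^2\le\exp(n^2\delta^4/(2m^d))$. It remains to take $m=\lceil n^{2/(4s+d)}\rceil$. ∎

### 5.2 Proof of Theorem 2.

The estimator depends only on ranks, so we take the marginals to be uniform. The constant $K$ may change from line to line. It may depend on $d,\kappa,\eta,s,M,M_1$, but never on $n$, $\lambda$, the copula or the number of layers. For a scheme, write $A_j=\sum_{l\ge j}\Pi(T_l)$ for the volume bought at layer $j$ or later. Call a layer *trivial* if its labels are independent uniform bits and its set $S_j$ is empty. Appending trivial layers does not change the cost.

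**Lemma 1.** *Let $C\in\mathfrak C$ with $M>\gamma$. For every $\lambda$ and $N$, the cost $\Lambda_\lambda$ has a minimizer among schemes with $N$ layers. Every minimizer satisfies*
$$
A_{j+1}+\Pi(T_{>j}1\{c\ge\gamma\})\le K2^{-sj^2/3},\qquad0\le j\le N.\tag{11}
$$

*Proof.* There are finitely many choices of $S_1,\dots,S_N$, and the kernels range over a weak-* sequentially compact set. For $f\in L^1$, the integral $\int f(u)\prod_iq_i(a^{(i)}\mid u_i)\,du$ is weak-* continuous for any fixed labels $a^{(i)}$. This is immediate for product functions $f$, and follows in general by approximation. The prices are weakly lower semicontinuous by the convexity in (3). Hence a minimizer exists.

Fix a minimizer. For $0\le j\le N$, put
$$
p_{j+1}=\gamma_{j+1}+\lambda\sum_{l\le j}\mu_lI_l,\qquad z_j=\Pi(T_{>j}1\{h\ge p_{j+1}\}).
$$
For $j<N$, form a competitor by keeping the first $j$ layers. At layer $j+1$, each variable reports its first $j+1$ binary digits. The resulting price $\pi'$ lies between $p_{j+1}$ and $p_{j+1}+d(j+1)\mu_{j+1}$. Buy exactly those dyadic cubes on which $h\ge\pi'$ throughout, and make the later layers trivial.

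Consider a point that reaches layer $j+1$. If $h<p_{j+1}$ there, the competitor pays $h$. Otherwise it pays at most $p_{j+1}+e_j$, where by (5)
$$
e_j=d(j+1)\mu_{j+1}+M_1(\sqrt d\,2^{-j-1})^s\le K(j+1)2^{-s(j+1)}.
$$
The minimizer costs no more than the competitor. Subtract the common cost of the first $j$ layers, and then subtract $\Pi(T_{>j}\min(h,p_{j+1}))$. We obtain
$$
\sum_{l>j}\Pi\big(T_l[\pi_l-\min(h,p_{j+1})]\big)+\Pi\big(T_\infty[h-p_{j+1}]_+\big)\le e_jz_j.\tag{12}
$$

Every term on the left is nonnegative. Let $\Delta_j=\gamma_{j+2}-\gamma_{j+1}=\eta/[2(j+1)(j+2)]$. The first bracket is at least $\Delta_j$ when $l\ge j+2$. The second is at least $\Delta_j$ where $h\ge p_{j+2}$. Consequently
$$
\max(A_{j+2},z_{j+1})\le A_{j+2}+\Pi(T_\infty1\{h\ge p_{j+2}\})\le K(j+1)^32^{-s(j+1)}z_j.
$$
Starting from $z_0\le1$ and $A_1\le1$, induction bounds both $A_{j+1}$ and $z_j$ by $K^j(j!)^32^{-sj(j+1)/2}$. This is at most a constant times $2^{-sj^2/3}$. Finally, $c\ge\gamma$ implies $h=\gamma\ge p_{j+1}$, which gives (11). ∎

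**Lemma 2.** *The minimizer in Lemma 1 can be chosen so that, for some functions $\psi_{ij}\ge0$ and all $x,x'\in[0,1]$,*
$$
\|q_{i,\le j}(x)-q_{i,\le j}(x')\|_1\le|x-x'|^s[\psi_{ij}(x)+\psi_{ij}(x')],\qquad\int_0^1\psi_{ij}\le\frac{K2^j}\lambda.\tag{13}
$$

*Proof.* Make all layers with $A_l=0$ trivial. This does not change the cost, and these layers add nothing to the distance in (13). We may therefore discard them and assume that the nonincreasing weights $w_l=\lambda\mu_lA_l$ are positive for all $l\le N$.

Fix an axis $i$ and vary only its kernel $q=q_i$. The cost is
$$
\sum_j\gamma_j\Pi(T_j)+\lambda\sum_l\mu_lI_lA_l+\Pi(T_\infty h).
$$
Freeze $\pi_j$ and $w_l$ at their values for the minimizer, and define the convex functional
$$
\Phi(\tilde q)=\sum_j\pi_j\Pi(T_j[\tilde q])+\Pi(T_\infty[\tilde q]h)+\sum_lw_lI_l[\tilde q].
$$
Along $q_t=(1-t)q+t\tilde q$, the increments of the cost and of $\Phi$ differ by
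$$
\lambda\sum_l\mu_l(I_l[q_t]-I_l[q])(A_l[q_t]-A_l[q]).
$$
This is $o(t)$, because $I_l$ is continuous and $A_l$ is linear. Optimality and convexity give $0\le t[\Phi(\tilde q)-\Phi(q)]+o(t)$. Hence $q$ minimizes $\Phi$.

We now identify that minimizer. Let $a=(a_1,\dots,a_N)$ be the labels of axis $i$. Let $\tau_j(a,v)$ be the probability of a purchase at layer $j$, given $a$ and the other coordinates $v$. It depends on $a$ only through $a_{\le j}$. Define
$$
V_N(a;x)=\sum_j\int[\pi_j-h(x,v)]\tau_j(a,v)\,dv,
$$
and recursively
$$
V_{l-1}(a_{<l};x)=-w_l\log\Big(2^{-l}\sum_{a_l}e^{-V_l(a_{\le l};x)/w_l}\Big),\qquad q^*(a_l\mid a_{<l},x)=2^{-l}e^{(V_{l-1}-V_l)/w_l}.
$$
For any conditional law $p$ of the later labels given $a_{\le l}$, telescoping gives
$$
E_p\Big[V_N+\sum_{k>l}w_k\log\big(2^kp(a_k\mid a_{<k})\big)\Big]=V_l+\sum_{k>l}w_kE_p\log\frac{p(a_k\mid a_{<k})}{q^*(a_k\mid a_{<k},x)}.\tag{14}
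$$
The right side is at least $V_l$, with equality only for $p=q^*$. Up to a constant, $\Phi$ is the integral over $x$ of the left side with $l=0$. So $q=q^*$ almost everywhere, and we use this version on each axis.

Fix $x,x'$, and write $E,E'$ for expectations under $q(\cdot\mid x)$ and $q(\cdot\mid x')$. Put $Y_l=V_l(\cdot;x')-V_l(\cdot;x)$. In (14), use the optimal law for each point as a competitor at the other point. This gives
$$
E'[Y_N\mid a_{\le l}]\le Y_l\le E[Y_N\mid a_{\le l}].
$$
Therefore
$$
\log\frac{q(a_l\mid a_{<l},x)}{q(a_l\mid a_{<l},x')}=\frac{Y_l-Y_{l-1}}{w_l}\le\frac{E[Y_N\mid a_{\le l}]-E'[Y_N\mid a_{<l}]}{w_l}.
$$
The terms of $Y_N$ from layers $j<l$ cancel in the last numerator. The sum of the other terms is bounded in absolute value by $M_1|x-x'|^sW_l(a)$, where $W_l(a)=\sum_{j\ge l}\int\tau_j(a,v)\,dv$.

The total variation distance between two laws $p,p'$ is $E_p[1-p'/p]_+\le E_p[\log(p/p')]_+$. So, given $a_{<l}$, the distance between the two laws of $a_l$ is at most
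$$
M_1|x-x'|^s\big(E[W_l\mid a_{<l}]+E'[W_l\mid a_{<l}]\big)/w_l.
$$
Couple the labels maximally, one at a time. The probability that both sequences begin with $a_{<l}$ is no larger than the probability of $a_{<l}$ under either law. The first disagreement thus occurs at step $l$ with probability at most $M_1|x-x'|^s(EW_l+E'W_l)/w_l$.

Summing over $l\le j$ gives the first part of (13), with $\psi_{ij}(x)=2M_1\sum_{l\le j}EW_l/w_l$. The integral of $EW_l$ over $x$ is $A_l$, which cancels the factor $A_l$ in $w_l$. Hence $\int\psi_{ij}=2M_1\sum_{l\le j}(\lambda\mu_l)^{-1}\le K2^j/\lambda$. ∎

We turn to the sampling error. Call the grid *regular* if every cell of every level $r\le R_n$ has length between $2^{-r-1}$ and $2^{-r+1}$. It suffices to check level $R_n$, where each cell consists of at least a constant times $\log^2n$ uniform spacings. By Chernoff's bound and a union bound, the grid fails to be regular with probability at most $K/n$. In this statement and in the next lemma, constants depend only on $d$ and $\kappa$.

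**Lemma 3.** *Let $C$ be any copula, and condition on a regular grid. There are a constant $K_0$ and a random variable $\Xi\ge1$ with $E\Xi^3\le K$ such that, simultaneously for all candidates and all $\lambda$,*
$$
|\widehat\Lambda_\lambda(\sigma,G)-\Lambda_\lambda(\sigma,G)|\le K_0(\mathrm{Pen}+\Xi^3n^{-1/2}).\tag{15}
$$

*Proof.* Let $\nu$ be $P$ or $\Pi$, with empirical version $\nu_n$, and put $\theta'=\sqrt\theta<1$. We first bound $(\nu_n-\nu)(f1_A)$ for functions
$$
f(u)=\sum_{(a^{(1)},\dots,a^{(d)})\in S}\ \prod_iq_i(a^{(i)}\mid u_i),\qquad S\subset\mathcal K^d,
$$
where the kernels take values in a finite alphabet $\mathcal K$ and are constant on level-$R$ cells. We need three kinds of triples $(\mathcal K,S,A)$, and we give each a size $b$.

- For $f=T_j$ and $A\in\{G,G^c,[0,1]^d\}$, the alphabet consists of the first $j$ labels, and $S$ is determined by $S_1,\dots,S_j$. Take $b=b_j$.
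- For $f=1$ and $A=G$, use a one-letter alphabet and $R=0$. Take $b=2^{d\ell}$.
- A function $f\in[0,1]$ of one coordinate is represented by a binary alphabet, with $A=[0,1]^d$. Take $b=1$.

For $K$ large enough, $\log|\mathcal K|\le Kb$ in every case, and the sum of $e^{-Kb}$ over all triples is bounded.

*Deterministic labels.* A labelling of depth $r$ assigns a letter of $\mathcal K$ to each cell of each level $k\le r$ on each axis. For $k\ge1$, let $N_k$ be the number of level-$k$ cells whose letter differs from that of their parent. Put $y_k=2^{-k}N_k$ and $y_0=1$. Let $B^k$ be the set of points of $A$ whose level-$k$ letters belong to $S$, with $B^{-1}=\emptyset$. Associate with the labelling the function and the weight
$$
g=1_{B^r}-1_{B^{r-1}},\qquad L=b\sum_{k=0}^r(1+2^ky_k^{\theta'}).
$$

The number of labellings with given $N_1,\dots,N_r$ is at most $|\mathcal K|^d\prod_k\binom{d2^k}{N_k}|\mathcal K|^{N_k}$. Also
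$$
N_k+\log\binom{d2^k}{N_k}\le N_k+N_k\log(ed/y_k)\le K2^ky_k^{\theta'}.
$$
It follows that, for $K$ large enough, the sum of $e^{-KL}$ over all triples, depths and labellings is bounded. Bernstein's inequality and a union bound give a variable $\Xi\ge1$, with $\Pr(\Xi>x)\le Ke^{-x}$, such that always
$$
|(\nu_n-\nu)g|+\big|(\nu_n-\nu)|g|\big|\le K\sqrt{\frac{\nu|g|\,(L+\Xi)}n}+K\frac{L+\Xi}n.\tag{16}
$$
In particular, $\nu|g|\le2\nu_n|g|+K(L+\Xi)/n$. Since the marginals are uniform and the grid is regular, we also have $\nu|g|\le2y_r$. We may therefore replace $\nu|g|$ on the right of (16) by $\min\{y_r,\nu_n(B^r)+\nu_n(B^{r-1})\}$.

*Random labels.* Given kernels $q_i$, generate a labelling from the top level down, independently across axes. Draw the letter at level 0 from $q_i^0$. Draw each child's letter from its parent's by a maximal coupling of $q_i^{k-1}$ and $q_i^k$.

Let $f^k$ and $o_k$ be defined from these kernels as $T_j^k$ and $o_{jk}$ were in Section 4.2. The mean of $1_{B^k}$ is $f^k1_A$. By convexity of the $\ell_1$ norm, the mean of $y_k$ is at most $o_k$. Sum (16) over $r$ and average over the labelling. The Cauchy–Schwarz and Jensen inequalities give
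$$
|(\nu_n-\nu)(f1_A)|\le K\sum_{r=0}^R\left[\sqrt{\frac{\min\{o_r,\nu_n((f^r+f^{r-1})1_A)\}\,L_r}n}+\frac{L_r}n\right]+\frac{K\Xi^21\{b\le\Xi\}}{\sqrt n},\tag{17}
$$
where $L_r=b\sum_{k\le r}(1+2^ko_k^{\theta'})$. Here $\Xi$ was absorbed into $L_r$ whenever $\Xi\le L_r$. Since $L_r\ge b(r+1)$, there are at most $\Xi1\{b\le\Xi\}$ other terms, and each is at most $K\Xi/\sqrt n$.

*The empirical cost.* Use $T_\infty=1-\sum_jT_j$, formula (3), and $\sum_j\Pi_n(T_j)\le1$. The left side of (15) is then at most a constant times
$$
\begin{aligned}
&|(P_n-P)(G)|+|(\Pi_n-\Pi)(G)|+\sum_{i,j}\mu_j|(\Pi_n-\Pi)\varphi_{ij}|\\
&\quad+\sum_j\big[|(P_n-P)(T_j1_{G^c})|+|(\Pi_n-\Pi)(T_j1_G)|+|(\Pi_n-\Pi)T_j|\big].
\end{aligned}
$$
Apply (17) to each term. The two terms in $G$ alone give the first term of (8). For $T_j$, use $\min(o,m)\le o^\theta m^{1-\theta}$ and $L_r\le Kb_j\Gamma_{jr}$. This gives the terms of (8) that contain $b_j$.

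For $\varphi_{ij}$, recall that two laws on $k$ points at $\ell_1$ distance $x\le1/2$ have entropies within $x\log(k/x)$ (Cover and Thomas, 2006, Theorem 17.3.3). Their entropies are thus within $Kx^{\theta'}\log k$ for every $x$. So $\varphi_{ij}/j^2$ takes values in $[0,1]$ and, by Jensen's inequality, has $o_r\le Ko_{jr}^{\theta'}$. For this function $o_r\le Ko_{jr}^\theta$ and $L_r\le K\Gamma_{jr}$. Multiplying (17) by $\mu_jj^2$ gives the terms of (8) that contain $j^22^{-j}$, plus terms dominated by $b_j\Gamma_{jr}/n$.

Finally, $b_j\le\Xi$ for at most $\Xi$ values of $j$, and $\sum_jj^2\mu_j\le K$. The remainders in (17) therefore total at most $K\Xi^3/\sqrt n$. ∎

**Proof of part (a).** Every candidate has $1-\Lambda_\lambda(\sigma,G)\le D_\lambda$. On a regular grid, Lemma 3 thus gives
$$
\widehat{\mathrm{Lcor}}\le\mathrm{Lcor}+K_0\Xi^3n^{-1/2}.
$$
Both Lcor and its estimator lie in $[0,1]$, so irregular grids contribute at most $K/n$. This proves the one-sided bound.

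Lemma 3 also gives, for any candidate and any $\lambda$,
$$
\widehat{\mathrm{Lcor}}\ge\lambda^{\kappa-1}[1-\Lambda_\lambda(\sigma,G)-2K_0\mathrm{Pen}]-K_0\Xi^3n^{-1/2}.\tag{18}
$$
Choose $\lambda$, a scheme $\sigma$ and a Borel set $G$ for which $\lambda^{\kappa-1}[1-\Lambda_\lambda(\sigma,G)]$ is arbitrarily close to Lcor. Because $C$ has uniform marginals, (7) is continuous under $L^1[0,1]$ convergence of the kernels and under convergence of $G$ in $(C+\Pi)$-measure. We may therefore take the kernels and $G$ to be defined on a fixed dyadic grid.

Moving the grid points to the sample quantiles produces a candidate. By the same continuity, its cost changes by $o_P(1)$. Its penalty is $O(n^{-1/2})$. Now (18) and boundedness give consistency.

**Proof of part (b).** We may assume that $n$ is large, and we condition on a regular grid. Choose $\lambda$ with $\lambda^{\kappa-1}D_\lambda\ge\mathrm{Lcor}-1/n$. Put
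$$
J=\Big\lceil\sqrt{3s^{-1}\log_2n}\Big\rceil,\qquad R=\Big\lceil\frac{\log_2n}{2s+1}\Big\rceil,\qquad x_r=\min\Big(1,\frac{2^{-rs}}\lambda\Big).
$$
Let $\ell$ be the smallest nonnegative integer with $M_1(\sqrt d\,2^{1-\ell})^s\le M-\gamma$. For large $n$ we have $\ell\le R\le R_n$. Since $\theta>\kappa-1$,
$$
\lambda^{\kappa-1}x_r^\theta\le2^{-rs(\kappa-1)}.\tag{19}
$$
We construct a candidate to use in (18).

*The cost.* Take $N\ge J$ so large that the minimizer of Lemmas 1 and 2 costs at most $1-D_\lambda+1/n$. Let $\sigma$ consist of its first $J$ layers. By (11), this truncation increases the cost by at most $\gamma A_{J+1}\le K/n$.

Let $G$ be the union of the products of level-$\ell$ cells that meet $\{c\ge M\}$. On $G$ we have $c\ge\gamma$. Outside $G$ we have $c<M$, and there is no singular mass. Hence, by (11) again,
$$
\Lambda_\lambda(\sigma,G)-\Lambda_\lambda(\sigma)=\Pi(T_{>J}[c-\gamma]_+1_{G^c})\le K/n.
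$$

Let $\bar\sigma$ be obtained by averaging each kernel, with respect to Lebesgue measure, over the cells of level $R$. Then $\bar T_j$ is the average of $T_j$ over each product of these cells. The volumes $\Pi(T_j)$ are unchanged, and the prices do not increase, by (3).

The function $\gamma1_G+c1_{G^c}$ oscillates by at most $K2^{-Rs}$ on each product cell, and $\bar T_j-T_j$ has integral zero there. Moreover, (13) gives $\Pi|\bar T_j-T_j|\le K\min\{\Pi(T_j),2^jx_R\}$. Using (11) to sum over the layers, we get
$$
\Lambda_\lambda(\bar\sigma,G)-\Lambda_\lambda(\sigma,G)\le K2^{-Rs}\sum_j\Pi(T_j)^{1-\theta}(2^jx_R)^\theta\le K2^{-Rs}x_R^\theta.
$$
Together with (19), these bounds give
$$
\lambda^{\kappa-1}[1-\Lambda_\lambda(\bar\sigma,G)]\ge\mathrm{Lcor}-K/n-K2^{-Rs\kappa}\ge\mathrm{Lcor}-K\varepsilon_n.\tag{20}
$$

*The penalty.* The measure that spreads mass $2^{-R}$ uniformly over each level-$R$ cell has a density between $1/2$ and 2. Two points in a common cell of level $r-1$ are within distance $2^{2-r}$. So (13) gives $o_{jr}\le K2^jx_r$ for the candidate $(\bar\sigma,G)$. The sequence $2^rx_r^\theta$ starts at 1 and grows by a factor of at least $2^{1-\theta}$ at each step. Therefore
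$$
\Gamma_{jr}\le K2^{j\theta}2^rx_r^\theta,\qquad\sqrt{o_{jr}^\theta\Gamma_{jr}}\le K2^{j\theta}2^{r/2}x_r^\theta.
$$

Coarsening the kernels preserves the integral of $\bar T_j$ under the product of these equally weighted measures. Thus $\Pi(\bar T_j^r)\le4^d\Pi(T_j)$. The candidate does not depend on the second half of the sample, and $P\le M\Pi$ outside $G$. Hence $Em_{jr}\le K\Pi(T_j)$. By Jensen's inequality, (11) and $\theta<1$,
$$
\sum_j\Big(b_jEm_{jr}^{(1-\theta)/2}+j^22^{-j}\Big)2^{j\theta}\le K.
$$
For the last terms of (8), we use the trivial bound $\Gamma_{jr}\le K2^r$. We arrive at
$$
\lambda^{\kappa-1}E\,\mathrm{Pen}\le\frac K{\sqrt n}+\frac K{\sqrt n}\sum_{r=0}^R\lambda^{\kappa-1}2^{r/2}x_r^\theta+\frac{K2^{dJ}2^R}n.\tag{21}
$$
The last term is $n^{-2s/(2s+1)+o(1)}$. It is $O(\varepsilon_n)$ because $\kappa<2$. For the middle term there are two cases.

- If $s(\kappa-1)<1/2$, then (19) bounds the sum by $K2^{R[1/2-s(\kappa-1)]}$. The middle term is at most $Kn^{-\kappa s/(2s+1)}$.
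- If $s(\kappa-1)\ge1/2$, then $s\theta>1/2$. The summands increase geometrically until $2^r$ reaches $\lambda^{-1/s}$, and they decrease geometrically afterwards. The sum is at most $K\lambda^{\kappa-1-1/(2s)}\le K$, so the middle term is at most $Kn^{-1/2}$.

In both cases (21) is at most $K\varepsilon_n$. By (18) and (20), $E[\mathrm{Lcor}-\widehat{\mathrm{Lcor}}]_+\le K\varepsilon_n$ uniformly over $\mathfrak C$. Part (a) bounds the error in the other direction. ∎

## 6. DISCUSSIONS AND CONCLUSIONS

We have found the best estimation rate available to a self-equitable measure of a given order. For $1\le\kappa<2$, it is the $\kappa$-th power of the rate for estimating a one-dimensional density, or the parametric rate if that is slower. Robust-equitability, unknown marginals, arbitrary behavior in the high-density region and additional variables all leave this rate unchanged. The deterioration of the rate of Ccor with dimension is thus a property of that particular measure, and is not forced by equitability.

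The results concern rates. The constant in Theorem 2(b) depends on $d$ and $M_1$ and may be very large. When $d\ge3$, Propositions 1 and 2 show that it must diverge as $\eta\to0$. Computing (9) involves a nonconvex optimization, and we have given no efficient algorithm or numerical study. Condition (5) is imposed up to the boundary of the cube. A correlated Gaussian copula violates it at corners where its density takes both arbitrarily small and arbitrarily large values, so for such copulas we prove only Theorem 2(a).

Several cases remain open. For $s\le1/2$, we have the optimal exponent at order 2 but not the exact rate, and our bounds do not match for orders above 2. For $s>1$, further smoothness may improve the rates at orders below $3/2$. Finally, we treated the mutual dependence of scalar variables. Dependence between random vectors calls for invariance under transformations of whole vectors, which is a stronger requirement and needs a separate analysis.
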